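# Robust Explanation at the Lowest Cost: Kernel Smoothing Is Near-Optimal among Faithful, Query-Efficient Local Methods in Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a model with a kernel makes its explanations robust, and Tan & Tian (2023) showed for SmoothGrad that this can cost faithfulness. We ask whether another black-box method can pay less. Our answer holds for every attack norm, every symmetric convex neighborhood $D$, and every norm used to compare explanations.

Call a method *faithful* if it reports the slope of the model along a direction whenever that slope is constant on $x+D$. Consider a faithful method that makes $T$ queries inside $x+D$ and works to inverse-polynomial precision. We prove that on some $L$-Lipschitz model in dimension $d$, its Lipschitz constant is at least $L\tau/O(\log^6(2dT))$. Here $\tau$ is the smallest rate at which a density on $D$ changes in total variation under shifts in the directions tested by the explanation norm. Kernel smoothing achieves every constant above $L\tau$. If $D$ is a ball of the attack norm, the lower bound allows queries anywhere.

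The best kernel can be far from those in use. For images, with $\ell_\infty$ attacks and heatmaps compared in earth mover's distance, independent pixel noise pays a factor $\sqrt d$. Gaussian free field noise pays $\log d$, which is optimal among kernels.

## 1. Introduction

Feature attributions can change drastically under perturbations too small to see (Ghorbani et al., 2019; Dombrowski et al., 2019). A common remedy is to average gradients over noisy copies of the input, as in SmoothGrad (Smilkov et al., 2017) and UniGrad (Wang et al., 2020).

Tan & Tian (2023) identified what makes this remedy work: the noise distribution should change slowly in total variation when it is shifted. They also pointed out its cost, since a heavily smoothed explanation no longer describes the model near the input. They analyzed this trade-off for SmoothGrad, observed it across six methods, and asked for a general theory.

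An analysis of one method cannot tell whether the cost belongs to the method or to the task. A nonlinear, adaptive method might look for the directions in which the model is unstable and smooth only along those. This leaves three questions. *(1) What is the best trade-off that an efficient method can achieve? (2) Which method achieves it? (3) When is the cost independent of the dimension?*

We answer these questions, up to polylogarithmic factors, for local black-box methods in the worst case over Lipschitz models. The answer is a single geometric quantity $\tau(D,V)$, the best constant in the total variation condition of Tan & Tian. It depends on the neighborhood $D$ on which explanations must be faithful, and on the set $V$ of directions along which they are compared.

Our contributions are the following.

- **The kernel condition is necessary.** Take any faithful method computed to inverse-polynomial precision from $T$ queries in $x+D$. Its robustness constant is at least $\tau(D,V)/O(\log^6(2dT))$ (Theorem 5.1). The method may be adaptive, randomized and nonlinear, and its output need not be a gradient field. Kernels match this bound up to the logarithmic factor (Theorem 4.1).
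- **Correlated Gaussian noise suffices.** For every $D$ and every explanation norm, some Gaussian conditioned on $D$ is within $O(\log^{7/2}(2d))$ of $\tau(D,V)$ (Theorem 4.2). We deduce this from work of Dadush et al. (2018).
- **The cost can be computed.** We find the order of $\tau$ in the standard settings (Section 6). For $\ell_\infty$ neighborhoods and earth mover's distance, it is constant for sequences, $\log d$ for images, and $d^{1/6}$ for three-dimensional grids.

The first item is the main result. All proofs are in the appendix.

## 2. Related Work

**Robust Attribution.** Alvarez-Melis & Jaakkola (2018) proposed the Lipschitz constant as a measure of explanation robustness. Guarantees for particular smoothing methods appear in Levine et al. (2019), Yeh et al. (2019), Wang et al. (2020), Tan & Tian (2023) and Anani et al. (2025). Fokkema et al. (2023) proved that attributions providing recourse cannot always be continuous.

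**Limits of Smoothing.** The closest result is due to Kornowski & Shamir (2021). They consider algorithms that estimate the gradient of a uniform approximation of $f$ in Euclidean space. Under a bounded query radius and a translation invariance condition, they prove a smoothness lower bound of order $\sqrt{d/\log T}$. We take from them the idea of hiding structure near the input. Their hard models depend on a random linear form, and their analysis uses concentration on the sphere. In a general geometry linear forms cannot always be hidden (Section 5.2), and there is no explicit rate to aim for. We obtain the hard models by duality instead. Their notion of faithfulness differs from ours, and in the Euclidean case their logarithmic loss is smaller. Duchi et al. (2012) and Yang et al. (2020) study the choice of noise within the class of kernel methods.

**Kernels and Convex Geometry.** Quantities like $\tau$ arise in random partitions of normed spaces (Naor, 2021) and in vector balancing (Guo et al., 2026; Ercan, 2026). Differential privacy has analogous theorems on the near-optimality of correlated Gaussian noise (Edmonds et al., 2020; Nikolov & Tang, 2023). The tests in our proof resemble fingerprinting scores (Bun et al., 2014), and their two-stage amplification is in the spirit of polarization (Sahai & Vadhan, 2003).

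## 3. Preliminary

### 3.1. Notation

Three origin-symmetric compact convex sets in $\mathbb R^d$ describe the problem.

- $B$ is the unit ball of the **attack norm** $\|\cdot\|$. A *model* is a function $f:\mathbb R^d\to\mathbb R$ that is $L$-Lipschitz in this norm.
- $D$ is the **neighborhood**. It has nonempty interior and defines a norm $\|\cdot\|_D$. We fix $\delta>0$ and $\kappa\ge1$ with $\delta B\subseteq D\subseteq\kappa\delta B$.
- $V\ne\{0\}$ is the set of **test directions**. Explanations are compared in $|a|_V=\max_{v\in V}\langle a,v\rangle$. Every nonzero seminorm has this form.

Let $\rho=\max_{v\in V}\|v\|$, so that $L\rho$ is the largest possible value of $|\nabla f|_V$. We write $B_p$ for the unit $\ell_p$ ball and $s_+=\max(s,0)$. The letter $C$ denotes universal constants.

For a finite signed measure $\mu$, let $\mu_v$ be its translate by $v$ and $\|\mu\|_1$ its total variation norm. Put
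$$\|\partial_v\mu\|_1=\sup_{\lambda>0}\frac{\|\mu_{\lambda v}-\mu\|_1}{\lambda}.$$
For a smooth density this equals $\int|\partial_v\mu|$.

### 3.2. Explanation Methods

An *explanation method* assigns a map $\phi_f:\mathbb R^d\to\mathbb R^d$ to each model $f$. A *kernel on $D$* is a probability density $\mu$ that vanishes outside $D$. Its *kernel method* is
$$\phi_f(x)=\mathbb E_{Z\sim\mu}\nabla f(x+Z).$$

### 3.3. Definitions

**Definition 3.1 (Robustness).** A method is *$K$-robust* if, for all models $f$ and all $x,x'$,
$$|\phi_f(x)-\phi_f(x')|_V\le KL\|x-x'\|.$$

Tan & Tian measure faithfulness by comparing an explanation with difference quotients of $f$. We make this comparison along all test directions, but only when the quotient is unambiguous. Say that $f$ *has slope $\theta$ along $v$ on a set $S$* if $f(y+\lambda v)-f(y)=\lambda\theta$ whenever $y,y+\lambda v\in S$.

**Definition 3.2 (Faithfulness).** A method is *$\varepsilon$-faithful on $D$* if
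$$|\langle\phi_f(x),v\rangle-\theta|\le\varepsilon L\rho$$
whenever $v\in V$ and the model $f$ has slope $\theta$ along $v$ on $x+D$.

For $\theta=0$, this says that a direction ignored near $x$ receives no credit. The requirement becomes stronger as $D$ shrinks.

An *oracle* is any rule whose answer at $y$ is the same for two models that agree near $y$. It may return values, gradients and higher derivatives.

**Definition 3.3 (Query cost).** A randomized adaptive algorithm *computes a method to precision $\varepsilon$ with $T$ queries* if the following holds for every $f$ and $x$. It makes at most $T$ oracle calls, and with probability at least $9/10$ its output is within $\varepsilon L\rho$ of $\phi_f(x)$ in $|\cdot|_V$. The algorithm is *local* if its queries always lie in $x+D$.

**Definition 3.4 (Shift constant).**
$$\tau(D,V)=\inf_{\mu\text{ kernel on }D}\ \sup_{v\in V}\|\partial_v\mu\|_1 .$$

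We abbreviate $\tau=\tau(D,V)$ and $\tau_B=\tau(D,B)$.

## 4. Robust Explanation by Smoothing

### 4.1. What a Kernel Achieves

**Theorem 4.1.** *Let $\mu$ be a kernel on $D$ with $\|\partial_v\mu\|_1\le K$ for all $v\in V$. Its kernel method is $K$-robust and $0$-faithful on $D$. For every $\varepsilon>0$, a local algorithm computes it to precision $\varepsilon$ with $\lceil10d/\varepsilon^2\rceil$ gradient queries.*

**Connection with Tan & Tian.** The proof applies the argument of their Theorem 4.3 to the bounded function $z\mapsto f(x+z)-f(x'+z)$. The noise therefore has to mask shifts in the test directions only. The attack is absorbed by the Lipschitz constant of the model.

### 4.2. Gaussian Kernels Suffice

The *vector balancing constant* $\mathrm{vb}(V,D)$ is the least $s$ such that every finite sequence in $V$ has a signed sum in $sD$.

**Theorem 4.2.** *Suppose $V$ has nonempty interior. There is a covariance $\Sigma$ such that $\mathcal N(0,\Sigma)$ conditioned on $D$ gives a $C\log^{7/2}(2d)\,\tau$-robust kernel method. Moreover,*
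$$\frac{\mathrm{vb}(V,D)}{C\log(2d)}\le\tau\le C\log^{5/2}(2d)\,\mathrm{vb}(V,D).$$

The difficult geometry here is due to Dadush et al. (2018). We only need to place $\tau$ between their lower and upper bounds.

## 5. The Optimal Robustness-Faithfulness Trade-off

### 5.1. Why Other Methods Cannot Do Much Better

Imagine a random model that has a definite slope along some test direction, but is tiny at any point chosen in advance. A faithful method must report this slope.

Now set the tiny values to zero as seen from one input, and leave them intact as seen from a second input very close by. At the first input an efficient algorithm sees the zero model. At the second it sees the slope. Its explanation must jump between the two.

The main task is to show that such models exist whenever no good kernel does.

### 5.2. An Illustrative Example

Let $B=D=B_2$ and $V=B_1$, so that we measure the largest change in a single feature's score. A linear model with a large coefficient cannot be hidden, because one of the $d$ queries $e_1,\dots,e_d$ exposes it.

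Instead choose a random set $S$ of $k$ features, with $k$ odd, and let
$$F(z)=\operatorname{median}\{z_i:i\in S\}.$$
This function is $1$-Lipschitz. It has slope $1/k$ along $\mathbf 1_S/k\in V$ everywhere. A fixed $z\in B_2$ has at most $d/10$ coordinates larger than $\sqrt{10/d}$ in absolute value. Hence $|F(z)|\le\sqrt{10/d}$ except with probability $e^{-\Omega(k)}$.

With $k$ of order $\log T$, a slope of order $1/\log T$ is thus concealed in values of order $1/\sqrt d$. Up to the logarithm, their ratio is $\tau(B_2,B_1)=\Theta(\sqrt d)$.

### 5.3. Theoretical Analysis

**Theorem 5.1 (Main theorem).** *There is a universal constant $C$ with the following property. Let $T\ge1$ and*
$$\varepsilon\le\frac1{C\kappa d\log^3(2dT)}.$$
*Suppose a method is $K$-robust, is $\varepsilon$-faithful on $D$, and is computed to precision $\varepsilon$ with $T$ queries. Assume that either*

*(a) the algorithm is local, or*

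*(b) $D=\delta B$, with queries allowed anywhere.*

*Then*
$$K\ge\frac{\tau(D,V)}{C\log^6(2dT)}.$$

For example, let $\kappa$ be polynomial in $d$, let $\varepsilon=(\kappa d)^{-2}$, and allow a polynomial number $T\ge10d/\varepsilon^2$ of gradient queries. For large $d$, Theorems 4.1 and 5.1 place the optimal constant $K^*$ of faithful local methods in the range
$$\frac{\tau(D,V)}{O(\log^6d)}\le K^*\le\tau(D,V).$$

Since $\tau(sD,V)=\tau(D,V)/s$, the optimal robustness constant is inversely proportional to the radius of faithfulness, up to this logarithmic factor. The attack norm does not appear in $\tau$. Its effect on the Lipschitz bound $L\tau$ is entirely through the robustness $L$ of the model.

The theorem rests on a version of the median that exists in every geometry.

**Proposition 5.2 (Hidden slopes).** *For $0<\eta\le1/2$ there is a number $1\le\Lambda\le C\log(2d)\log^2(2d/\eta)$, depending only on $d$ and $\eta$, with the following property. For all $B,D,V$, there is a finitely supported random pair $(v,F)$ such that:*

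1. *$v\in V$, and $F:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz in $\|\cdot\|$;*
2. *$F$ has slope $\tau/(\Lambda\tau_B)$ along $v$ on all of $\mathbb R^d$;*
3. *for each fixed $z\in\mathbb R^d$, we have $\Pr\big[|F(z)|>\|z\|_D/\tau_B\big]\le\eta$.*

**Remark 5.3 (The hypotheses matter).** Some bound on queries is necessary. For $B=V=B_2$ and $D=\delta B_2$, the gradient of the regularization of Lasry & Lions (1986) is $O(1/\delta)$-robust. It is also faithful, because the regularization is local and commutes with translations and with adding constants.

Faithfulness to joint moves of features is also necessary. The occlusion scores $(f(x)-f(x-\delta e_i))/\delta$ respect constant slopes along single features. They are $2/\delta$-robust for $B=B_2$ and $V=B_1$, although $\tau(\delta B_2,B_1)=\Theta(\sqrt d/\delta)$. They gain this robustness by violating Definition 3.2 in other directions of $V$.

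## 6. When Robust Explanation Is Free

### 6.1. Standard Norms

**Proposition 6.1.** *Up to universal constant factors, $\delta\,\tau(D,V)$ has the following values.*

| Neighborhood $D$ | Test directions $V$ | Explanations compared by | $\delta\tau$ |
|---|---|---|---|
| $\delta B_p$, $1\le p\le\infty$ | $B_p$ | the dual norm | $d^{\max(1/2,\,1/p)}$ |
| $\delta B_2$ | $B_1$ | the largest single score | $\sqrt d$ |
| $\delta B_\infty$ | $B_2$ | the $\ell_2$ norm | $1$ |
| $\delta B_\infty$ | vectors in $B_\infty$ constant on each of $j$ superpixels | the $\ell_1$ norm of superpixel totals | $\sqrt j$ |

These values follow from standard estimates. By Theorem 5.1 they also limit every faithful, query-efficient local method, up to polylogarithmic factors.

### 6.2. Heatmaps

A reader of a heatmap mostly cares about where the attribution lies. Let the features form a grid $\{1,\dots,n\}^q$, where $d=n^q$, $q$ is fixed, and $n\ge2$ is a power of two. Put
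$$V_q=\{v\in B_\infty:\ |v_i-v_j|\le1/n\text{ for adjacent }i,j\}.$$
Then $|\cdot|_{V_q}$ is an earth mover's distance. Moving a unit of attribution by one grid step costs $1/n$, and creating or deleting it costs $1$.

**Theorem 6.2.** *Let $D=\delta B_\infty$ and $V=V_q$, and let the attack norm be $\ell_\infty$.*

1. *With constants depending only on $q$,*
$$\delta\tau=\begin{cases}\Theta(1)&q=1,\\ \Theta(\log d)&q=2,\\ \Theta(d^{1/2-1/q})&q\ge3.\end{cases}$$
2. *Let $q=2$, and let $\Delta$ be the grid Laplacian. A centered Gaussian with covariance a suitable multiple of $(n^2\Delta+I)^{-1}$, conditioned on $D$, gives an $O(\delta^{-1}\log d)$-robust method. Every kernel on $D$ has robustness constant $\Omega(\delta^{-1}\log d)$.*
3. *For every $q$, smoothing with a density whose coordinates are i.i.d. with variance $\sigma^2$ has robustness constant at least $\sqrt d/(16\sigma)$.*

**Connection with SmoothGrad and UniGrad.** Both methods use independent noise, so part 3 applies to them. Such noise averages out over large regions and leaves coarse features almost unsmoothed. The noise in part 2 is a Gaussian free field, which perturbs all spatial scales. At a comparable noise amplitude, it replaces $\sqrt d$ by $\log d$. For $q\ge3$, Theorem 5.1 shows that a polynomial factor is unavoidable for the methods it covers when $T$ is polynomial.

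## 7. Conclusion

The total variation condition of Tan & Tian was introduced as a sufficient condition for robustness. We have shown that, up to polylogarithmic factors, it describes the best worst-case robustness of faithful, query-efficient local methods. Within this class, designing a robust explanation reduces to choosing the noise, and correlated Gaussian noise is nearly optimal.

We have not optimized the exponent $6$. The lower bound also leaves open what can be gained on restricted classes of models or with access to a network's weights.

## A. Proofs

By scaling, we take $L=1$ throughout.

### A.1. Basic Facts

The quantity $\|\partial_v\mu\|_1$ is absolutely homogeneous in $v$, and subadditive in both $v$ and $\mu$. It satisfies
$$\|\partial_v(\mu*\mu')\|_1\le\|\partial_v\mu\|_1\|\mu'\|_1.$$
Dilating kernels gives $\tau(sD,V)=\tau(D,V)/s$. Let $\nu$ be the uniform distribution on $D$, and put $r(V)=\max_{v\in V}\|v\|_D$.

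**Lemma A.1.** *We have $\|\partial_v\nu\|_1\le2d\|v\|_D$ and $r(V)\le\tau(D,V)\le2d\,r(V)$. In particular, $\|z\|_D\le\tau_B\|z\|$ for all $z$.*

*Proof.* If $s=\|v\|_D\le1$, then $(1-s)D\subseteq D\cap(D+v)$. Hence $\|\nu_v-\nu\|_1\le2(1-(1-s)^d)\le2ds$. The bound $2ds$ is trivial for $s>1$. This proves the upper bounds.

If $\lambda\|v\|_D>2$, then $D$ and $D+\lambda v$ are disjoint. So $\|\mu_{\lambda v}-\mu\|_1=2$ for every probability measure $\mu$ on $D$, which gives $\|\partial_v\mu\|_1\ge\|v\|_D$. ∎

### A.2. Proof of Theorem 4.1

By Rademacher's theorem and dominated convergence,
$$\langle\phi_f(x)-\phi_f(x'),v\rangle=\lim_{\lambda\downarrow0}\frac1\lambda\int\big(f(x+z)-f(x'+z)\big)\,d(\mu_{\lambda v}-\mu)(z).$$
The integrand is bounded in absolute value by $\|x-x'\|$. So the right side is at most $K\|x-x'\|$ for $v\in V$.

If $f$ has slope $\theta$ along $v$ on $x+D$, then $\langle\nabla f,v\rangle=\theta$ almost everywhere there. This proves faithfulness.

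Let $\|\cdot\|_*$ be the dual of the attack norm. By John's theorem, there is a Euclidean norm with $|a|\le\|a\|_*\le\sqrt d\,|a|$. Since $\|\nabla f\|_*\le1$, the error $e$ of the mean of $T$ sampled gradients satisfies $\mathbb E\|e\|_*^2\le d/T$. Now use $|e|_V\le\rho\|e\|_*$ and Markov's inequality. ∎

### A.3. Proof of Proposition 5.2

Put $m=\lceil\log_2(4d)\rceil+1$. Let $k$ be the least positive integer with
$$(32d+1)(k+1)e^{-k/512}\le\eta.$$
Then $k=O(\log(2d/\eta))$. Set
$$\Lambda=576mk^2,\qquad t=9m/\tau.$$

The first lemma turns any distribution that masks finite shifts into a kernel.

**Lemma A.2.** *Let $\mu$ be a Borel probability measure on $D$, and let $s>0$. If $\|\mu_{sv}-\mu\|_1\le1/2$ for all $v\in V$, then $\tau(D,V)\le5m/s$.*

*Proof.* Put $n=m-1$. The measure $\mu^{*n}*\nu$ is a kernel on $mD$.

Fix $v\in V$. Let $U$ be the law of $\lambda v$ with $\lambda$ uniform on $[0,s]$, so that $\|\partial_vU\|_1\le2/s$. Since $V$ contains the segment $[0,v]$, the measure $E=\mu-\mu*U$ has $\|E\|_1\le1/2$. Telescoping gives
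$$\mu^{*n}=E^{*n}+U*\sum_{j=0}^{n-1}\mu^{*(n-j)}*E^{*j}.$$
The sum has norm at most $2$. Also $s\|v\|_D\le2$, since otherwise $\mu$ and $\mu_{sv}$ would have disjoint supports. By Lemma A.1,
$$\|\partial_v(\mu^{*n}*\nu)\|_1\le2^{-n}\cdot\frac{4d}s+\frac4s\le\frac5s .$$
Thus $\tau(mD,V)\le5/s$. ∎

Call $H:\mathbb R^d\to[-1,1]$ a *test* if, for all $y$ and $h$,
$$|H(y+h)-H(y)|\le\min\{2\tau_B\|h\|,\ 2d\|h\|_D\}.\tag{1}$$
Duality gives a random test that detects its own shift from every starting point.

**Lemma A.3.** *There is a finitely supported random pair $(v,H)$, with $v\in V$ and $H$ a test, such that*
$$\mathbb EH(y)=0\quad(y\in\mathbb R^d),\qquad\mathbb EH(z+tv)\ge\tfrac14\quad(z\in D).$$

*Proof.* Choose a kernel $\pi'$ on $D$ with $\|\partial_h\pi'\|_1\le2\tau_B\|h\|$, and put $\pi=\pi'*\nu$. For every Borel function $G$ with $|G|\le1$, the function $H(y)=\int G(y+z)\,d\pi(z)$ is a test.

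Let $\mu$ be any probability measure on $D$. Then $\mu*\pi$ is supported on $3D$, and
$$\tau(3D,V)=\tau/3>5m/(2t).$$
Lemma A.2, applied to $3D$ with $s=2t$, gives $v\in V$ with $\|(\mu*\pi)_{tv}-(\mu*\pi)_{-tv}\|_1>1/2$. Take $G$ to be the sign of the density of this difference. The resulting test satisfies
$$\int g_{v,H}\,d\mu>\tfrac14,\qquad g_{v,H}(z):=\tfrac12\big(H(z+tv)-H(z-tv)\big).\tag{2}$$

We claim that the convex hull of all the functions $g_{v,H}$ meets the open convex set
$$\mathcal P=\{g\in C(D):\min g>1/4\}.$$
Otherwise the Hahn–Banach theorem separates the two sets by a nonzero signed measure, with $\mathcal P$ on the larger side. This measure is nonnegative, because $\mathcal P$ is closed under adding nonnegative functions. After normalization it is a probability measure $\mu$ with $\int g_{v,H}\,d\mu\le1/4$ for all pairs $(v,H)$. This contradicts (2).

So some finitely supported random pair has $\mathbb Eg_{v,H}>1/4$ on $D$. Replace $(v,H)$ by $(-v,-H)$ with probability $1/2$. Then $\mathbb EH(y)=0$, and the new value of $\mathbb EH(z+tv)$ is the old value of $\mathbb Eg_{v,H}(z)$. ∎

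We next amplify the test. A single average does not suffice, because the tests become dependent once they are evaluated at the sum of their shifts. We use two stages.

**Lemma A.4.** *Suppose $kt\,r(V)\le1/2$. There is a finitely supported random pair $(u,A)$, with $u\in k^2tV$ and $A\subseteq\mathbb R^d$ nonempty, such that:*

1. *$sA\subseteq A$ for $0\le s\le1$;*
2. *$\|a-a'+u\|\ge1/(64\tau_B)$ for all $a,a'\in A$;*
3. *$\Pr[z\in A]\ge1-\eta$ for each $z\in\frac12D$.*

*Proof.* Take independent copies $(v_{ij},H_{ij})$, $1\le i,j\le k$, of the pair in Lemma A.3. Define
$$u_i=t\sum_jv_{ij},\qquad S_i=\frac1k\sum_jH_{ij},$$
$$u=\sum_iu_i,\qquad Q(y)=\max_iS_i(y+u_i).$$
Then $u\in k^2tV$, and $Q$ satisfies (1). Fix $z\in\frac12D$.

The point $z+u_i-tv_{ij}$ lies in $D$ and is independent of $(v_{ij},H_{ij})$. Hence $\mathbb ES_i(z+u_i)\ge1/4$. Since $S_i\le1$, it follows that $\Pr[S_i(z+u_i)\ge1/8]\ge1/7$. These events are independent over $i$, so
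$$\Pr[Q(z)<1/8]\le(6/7)^k\le e^{-k/512}.$$

For every fixed $y$, Hoeffding's inequality gives $\Pr[S_i(y)>1/16]\le e^{-k/512}$. The point $z-u+u_i$ is independent of $S_i$. A union bound over $i$ therefore gives
$$\Pr[Q(z-u)>1/16]\le ke^{-k/512}.$$

Apply both bounds at the points $lz/(32d)$, for $l=0,\dots,32d$. Each point of the segment $[0,z]$ is within $1/(128d)$ of one of them in $\|\cdot\|_D$. By (1), $Q$ changes by at most $1/64$ over that distance. By the choice of $k$, with probability at least $1-\eta$ the point $z$ belongs to
$$A=\big\{y:\ Q(sy)\ge\tfrac7{64}\text{ and }Q(sy-u)\le\tfrac5{64}\text{ for all }s\in[0,1]\big\}.$$

Property 1 is immediate. For $a,a'\in A$, we have
$$\tfrac1{32}\le Q(a)-Q(a'-u)\le2\tau_B\|a-a'+u\|,$$
which is property 2. Finally, condition on $A\ne\emptyset$. This can only increase $\Pr[z\in A]$. ∎

*Proof of Proposition 5.2.* We distinguish two cases.

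**Case 1: $kt\,r(V)>1/2$.** Then $r(V)>\tau/(18mk)\ge\tau/\Lambda$, so some $v\in V$ has $\|v\|_D=\tau/\Lambda$. Choose a linear form $\psi$ with $|\psi|\le\|\cdot\|_D$ and $\psi(v)=\|v\|_D$. By Lemma A.1, the deterministic pair $(v,\psi/\tau_B)$ has all three properties.

**Case 2: $kt\,r(V)\le1/2$.** Take $(u,A)$ from Lemma A.4, and put $\alpha=1/(64\tau_B)$. Following the extension formula of McShane (1934), define
$$F(y)=\inf\big\{\alpha(\lambda+s)+\|y-sa-\lambda u\|:\ \lambda\in\mathbb R,\ s>0,\ a\in A\big\}.$$
We claim that
$$|F(s'a')|\le\alpha s'\qquad(s'>0,\ a'\in A).\tag{3}$$
For the upper bound, take $(\lambda,s,a)=(0,s',a')$.

For the lower bound, consider any triple $(\lambda,s,a)$. If $\lambda\ge-\max(s,s')$, then already $\alpha(\lambda+s)\ge-\alpha s'$. Otherwise $s'a'/|\lambda|$ and $sa/|\lambda|$ both lie in $A$. Then $\|s'a'-sa-\lambda u\|\ge\alpha|\lambda|$, and the expression in the infimum is at least $\alpha s>0$. This proves (3).

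Thus $F$ is finite and $1$-Lipschitz. Since $0\in A$, (3) also gives $F(0)=0$. By its definition, $F(y+\lambda u)=F(y)+\alpha\lambda$. So the slope of $F$ along $v=u/(k^2t)\in V$ is
$$\frac{\alpha}{k^2t}=\frac{\tau}{\Lambda\tau_B}.$$

For $z\ne0$, put $s'=2\|z\|_D$. With probability at least $1-\eta$ we have $z/s'\in A$. In that event (3) gives $|F(z)|\le2\alpha\|z\|_D\le\|z\|_D/\tau_B$. ∎

### A.4. Proof of Theorem 5.1

Let $\eta=1/(8T)$, and take $\Lambda=O(\log^3(2dT))$ from Proposition 5.2. Put
$$b=1/\tau_B,\qquad N(z)=b\|z\|_D,\qquad\theta=b\tau/\Lambda,\qquad\beta=9\Lambda b.$$
Lemma A.1 gives $N\le\|\cdot\|$, $\tau\ge\rho/(\kappa\delta)$ and $\tau_B\le2d/\delta$. Hence $\theta\ge\rho/(2\kappa d\Lambda)$. For $C$ large enough, the hypothesis on $\varepsilon$ gives
$$\varepsilon\rho\le\theta/60,\qquad\varepsilon\le1/2.$$
We prove that $K\ge\tau/(90\Lambda^2)$.

**Step 0: an easy case.** Suppose $D=\delta B$. Choose $v\in V$ with $\|v\|=\rho$, and a linear form $\psi$ with $|\psi|\le\|\cdot\|$ and $\psi(v)=\rho$. The model $|\psi|$ has slope $\pm\rho$ along $v$ on $\pm\delta v/\rho+D$. Therefore $2\delta K\ge2\rho(1-\varepsilon)$, and
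$$K\ge\rho/(2\delta).\tag{4}$$
Since $V\subseteq\rho B$, we have $\tau\le\rho\tau_B$. If $\delta\tau_B<9\Lambda$, then (4) gives $K\ge\tau/(18\Lambda)$, and we are done. In case (b) we may therefore assume $\delta\tau_B\ge9\Lambda$. This implies
$$N(\beta w)\le b\qquad(w\in B).\tag{5}$$

**Step 1: the models.** Draw $(v,F)$ from Proposition 5.2. Independently, draw $(w,R)$ from the same proposition with $B$ in place of $V$. Then $F$ has slope $\theta$ along $v$, and $R$ has slope $1/\Lambda$ along $w$.

Let $W$ be the finite set of possible values of $w$. Put
$$x=\beta\sum_{w'\in W}n_{w'}w',\qquad x'=x+\beta w,$$
where the $n_{w'}$ are uniform on $\{1,\dots,8T\}$, independent of each other and of everything else. Passing from $x$ to $x'$ increases one coefficient by $1$. So the law of $(x',v,F,w,R)$ is within total variation distance $\eta$ of the law of $(x,v,F,w,R)$. In the latter law, the first entry is independent of the rest.

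Let $\operatorname{sh}(s,g)=\operatorname{sign}(s)(|s|-g)_+$, and define
$$g_0(z)=2(N(z)-b)_+,\qquad g_1(z)=(R(z)-N(z)-b)_+,$$
$$f^\circ(x+z)=\tfrac15\operatorname{sh}\big(F(z),g_0(z)\big),$$
$$f(x+z)=\tfrac15\operatorname{sh}\big(F(z),g_0(z)+g_1(z)\big).$$
The map $\operatorname{sh}$ is $1$-Lipschitz in each argument for $g\ge0$, and $g_0,g_1$ are $2$-Lipschitz. So $f$ and $f^\circ$ are $1$-Lipschitz. Since $g_0=0$ on $D$, the model $f^\circ$ has slope $\theta/5$ along $v$ on $x+D$.

**Step 2: what queries see.** We use two facts.

(i) *If $R(z)\le N(z)$, then $f=f^\circ$ near $x+z$.* Indeed, $g_1$ vanishes near $z$.

(ii) *Let $z=z'+\beta w$. Suppose that $|F(z)|\le N(z)$, $|R(z')|\le N(z')$ and $\min\{N(z'),N(\beta w)\}\le b$. Then $f=0$ near $x'+z'$.*

Since $x'+z'=x+z$, by continuity it suffices to show $g_0(z)+g_1(z)>N(z)$. If $N(z)>2b$, then $g_0(z)>N(z)$. If $N(z)\le2b$, then $N(z')\le3b$. In that case $R(z)=R(z')+9b\ge6b$, so $g_1(z)\ge3b>N(z)$.

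**Step 3: four runs.** Using one independent random seed, run the algorithm on
$$(f^\circ,x),\qquad(f,x),\qquad(0,x'),\qquad(f,x'),$$
where $0$ is the zero model.

The queries $x+z_i$ of the first run depend only on $x$, $F$ and the seed. The $z_i$ are therefore independent of $R$. Except with probability $T\eta$, they all satisfy the hypothesis of (i). By induction on the queries, the first two runs then receive the same answers and return the same output.

Write the queries of the third run as $x'+z_i'$. The $z_i'$ depend only on $x'$ and the seed. If $x'$ were independent of $(v,F,w,R)$, then $z_i'$ would be independent of $R$, and $z_i'+\beta w$ would be independent of $F$. The first two hypotheses of (ii) would then hold for all $i$, except with probability $2T\eta$. By Step 1, under the true law they hold except with probability $(2T+1)\eta$.

The last hypothesis of (ii) holds by locality in case (a), and by (5) in case (b). So outside this exceptional event, the last two runs also return the same output.

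Each of the four runs is inaccurate with probability at most $1/10$. The total failure probability is at most
$$(3T+1)\eta+\tfrac4{10}\le\tfrac9{10}.$$
Fix an outcome in which nothing fails.

**Step 4: the jump.** In this outcome,
$$|\phi_f(x)-\phi_{f^\circ}(x)|_V\le2\varepsilon\rho,\qquad|\phi_f(x')-\phi_0(x')|_V\le2\varepsilon\rho.$$
Faithfulness gives $\langle\phi_{f^\circ}(x),v\rangle\ge\theta/5-\varepsilon\rho$ and $\langle\phi_0(x'),v\rangle\le\varepsilon\rho$. Since $\|x-x'\|\le\beta$,
$$K\beta\ge\langle\phi_f(x)-\phi_f(x'),v\rangle\ge\theta/5-6\varepsilon\rho\ge\theta/10.$$
Thus $K\ge\tau/(90\Lambda^2)$. ∎

### A.5. Proof of Theorem 4.2

**Lemma A.5.** *Let $v_1,\dots,v_j\in V$ be linearly independent, and let $P=\{s\in\mathbb R^j:\sum_is_iv_i\in D\}$. Then $\tau\ge2\operatorname{vol}(P)^{-1/j}$.*

*Proof.* Fix $\xi>0$. Mollifying a kernel on $D$ gives a smooth density $p$ on $(1+\xi)D$ whose directional variations are no larger.

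For $y$ in a complement of the span of the $v_i$, put $p_y(s)=p(y+\sum_is_iv_i)$. By Brunn's theorem, the central section of a symmetric convex body is the largest among parallel sections. So $p_y$ is supported on a set of volume at most $(1+\xi)^j\operatorname{vol}(P)$. The Hölder and Gagliardo–Nirenberg inequalities give
$$\int p_y\le(1+\xi)\operatorname{vol}(P)^{1/j}\|p_y\|_{j/(j-1)}\le\frac{(1+\xi)\operatorname{vol}(P)^{1/j}}{2j}\sum_i\int|\partial_ip_y|.$$
Integrate over $y$, and let $\xi\to0$. ∎

For positive definite $\Sigma$, write $\|v\|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$ and $G\sim\mathcal N(0,\Sigma)$. The next estimate also appears in Ercan (2026).

**Lemma A.6.** *Let $M\ge\mathbb E\|G\|_D$, and let $\mu$ be the law of $G/(2M)$ conditioned on $D$. Then $\|\partial_v\mu\|_1\le4M\|v\|_\Sigma$.*

*Proof.* Before conditioning, the variation along $v$ is $2M\sqrt{2/\pi}\,\|v\|_\Sigma$. On each line parallel to $v$, both the Gaussian density and its restriction to $D$ are unimodal. Their variations are twice their maxima, so restriction does not increase the variation. By Markov's inequality, the conditioning event has probability at least $1/2$. ∎

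Let $\mathrm{vl}$ be the supremum of $\operatorname{vol}(P)^{-1/j}$ over all choices in Lemma A.5, and let
$$\Gamma=\inf_\Sigma\ \big(\mathbb E\|G\|_D^2\big)^{1/2}\max_{v\in V}\|v\|_\Sigma.$$
Dadush et al. (2018) prove that for all symmetric convex bodies $V,D\subset\mathbb R^d$,
$$\mathrm{vb}(V,D)\le C\log(2d)\,\mathrm{vl},\qquad\Gamma\le C\log^{5/2}(2d)\,\mathrm{vb}(V,D).$$
Lemmas A.5 and A.6 give $2\,\mathrm{vl}\le\tau\le4\Gamma$. Together these prove the displayed inequalities of Theorem 4.2, and also $\Gamma\le C\log^{7/2}(2d)\,\tau$. Apply Lemma A.6 and Theorem 4.1 to a nearly optimal $\Sigma$. ∎

### A.6. Proof of Proposition 6.1

Take $\delta=1$.

**Upper bounds.** We use the density $\prod_{i\le j}a^{-1}\cos^2(\pi z_i/(2a))$ on $[-a,a]^j$. Smirnov and Vershynin used it for vector balancing; see Guo et al. (2026, Lemma 2.4). Its logarithmic partial derivatives are independent and centered, with variance $\pi^2/a^2$. Hence
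$$\|\partial_v\mu\|_1\le\pi\|v\|_2/a.\tag{6}$$

The inclusion $d^{-1/p}B_\infty\subseteq B_p$ and (6) give the first three rows. For the last row, use (6) with $a=1/2$ and one coordinate per superpixel. Add independent uniform noise on $\frac12B_\infty$ to obtain a density on $\mathbb R^d$.

**Lower bounds.** Recall that $\operatorname{vol}(B_p)^{1/d}=\Theta(d^{-1/p})$, uniformly in $p$. Lemma A.5 with the coordinate vectors gives order $d^{1/p}$ in the first row and $\sqrt d$ in the second.

The orthonormal discrete cosine basis has entries at most $\sqrt{2/d}$ in absolute value. Multiplied by $d^{1/2-1/p}/\sqrt2$, it lies in $B_p$. Lemma A.5 then gives order $\sqrt d$ in the first row. The same argument in $\mathbb R^j$, with $p=\infty$, gives the last row. The third row follows from Lemma A.1. ∎

### A.7. Proof of Theorem 6.2

In parts 1 and 2, take $\delta=1$.

**Part 1 for $q\ne2$.** Lemma A.1 gives $\tau\ge1$. Since $V_q\supseteq\frac1{2n}B_\infty$, Proposition 6.1 gives $\tau=\Omega(\sqrt d/n)$. These are the required lower bounds.

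For the upper bounds, write $v=\sum_{l=0}^{\log_2n}v^{(l)}$ as the sum of its successive differences of dyadic averages, starting from its mean. The vector $v^{(l)}$ is constant on each of the $2^{ql}$ dyadic cubes of side $n2^{-l}$. It satisfies $\|v^{(l)}\|_\infty\le2q\,2^{-l}$.

At level $l$, add noise that is constant on these cubes. Draw its $2^{ql}$ values from the density in (6) with $a=a_l$, independently across levels. If $\sum_la_l=1$, the total noise is a kernel on $B_\infty$, and
$$\|\partial_v\mu\|_1\le2\pi q\sum_l\frac{c_l}{a_l},\qquad c_l=2^{l(q/2-1)}.$$
Choosing $a_l$ proportional to $\sqrt{c_l}$ gives $\tau\le2\pi q(\sum_l\sqrt{c_l})^2$. This is $O(1)$ for $q=1$ and $O(n^{q/2-1})$ for $q\ge3$.

**Part 2, upper bound.** Let $\Sigma=d(n^2\Delta+I)^{-1}$. The grid has at most $2d$ edges, so $\|v\|_\Sigma^2\le3$ on $V_2$.

The orthonormal eigenvectors of $\Delta$ are products of cosines, indexed by $\omega\in\{0,\dots,n-1\}^2$. Their squared entries are at most $4/d$. Their eigenvalues are
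$$\sum_{l=1}^24\sin^2\frac{\pi\omega_l}{2n}\ge\frac{4\|\omega\|_2^2}{n^2}.$$
Hence $\Sigma_{ii}\le\sum_\omega4/(1+4\|\omega\|_2^2)=O(\log d)$. The Gaussian maximal inequality gives $\mathbb E\|G\|_\infty=O(\log d)$. Lemma A.6 and Theorem 4.1 complete the bound, and also show that $\tau=O(\log d)$.

**Part 2, lower bound.** Let $Z$ be drawn from a kernel on $B_\infty$ whose method is $K$-robust. By (4), $K\ge1/2$, so we may assume $n\ge64$.

Let $M(s)\in[-1,1]$ be the average of $\mathbb E\max_{i\in P}Z_i$ over the dyadic squares $P$ of side $s$. For dyadic $s$ with $4\le s\le n/16$, we show that
$$M(s)-M(s/4)=\Omega(1/K).\tag{7}$$
Summing over $s=4,16,64,\dots$ then gives $K=\Omega(\log n)$.

There are $J=(n/s)^2\ge256$ squares of side $s$. Split each square $P$ into a $4\times4$ array of subsquares. Let $P'$ and $P''$ be those in positions $(2,2)$ and $(4,4)$, and put
$$Y_P(z)=\max_{i\in P'}z_i-\max_{i\in P''}z_i,\qquad y=\frac1J\sum_P\mathbb E|Y_P(Z)|.$$
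Here $y>0$ because $Z$ has a density. The maximum over $P$ exceeds the average of the sixteen maxima by at least $|Y_P|/16$. So
$$M(s)-M(s/4)\ge y/16.$$

For signs $\chi_P$, define
$$v_i=\frac1{2n}\sum_P\chi_P\big(s/4-\operatorname{dist}_\infty(i,P')\big)_+,\qquad h=\frac s{8n}=\frac1{8\sqrt J}.$$
Each summand is supported in its own square. So $v\in V_2$ and $\|v\|_\infty=h$. Moreover $v=\chi_Ph$ on $P'$ and $v=0$ on $P''$. Therefore $Y_P(z+\lambda v)=Y_P(z)+\lambda\chi_Ph$.

Let $a=100y$, let $[\cdot]_a$ denote clipping to $[-a,a]$, and set
$$W(z)=\frac1J\sum_P\chi_P[Y_P(z)]_a,\qquad f=\tfrac12W_+.$$
The model $f$ is $1$-Lipschitz in $\ell_\infty$, and $0\le\partial_vf\le h/2$ almost everywhere.

Consider the event that both of the following hold:

- at least $4J/5$ squares have $|Y_P(Z)|<a/2$;
- $|W(Z)|<4a/\sqrt J$.

By Markov's inequality, the first condition fails with probability at most $1/10$. For independent uniform signs, Chebyshev's inequality shows that the second fails with probability at most $1/16$. Fix signs for which the event has probability at least $4/5$.

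Let $\zeta=5a/\sqrt J<a/2$ and $x=(\zeta/h)v$. On the event, at least $4J/5$ terms stay unclipped along the segment from $Z-x$ to $Z+x$. Hence $W(Z-x)<0<W(Z+x)$. It follows that $\partial_vf(Z-x)=0$ and $\partial_vf(Z+x)\ge\frac45\cdot\frac h2$. Taking expectations,
$$2\zeta K\ge\langle\phi_f(x)-\phi_f(-x),v\rangle\ge\frac h2\Big(\frac{16}{25}-\frac15\Big)\ge\frac h5.$$
So $K\ge1/(400a)$, that is, $y\ge1/(40000K)$. This proves (7). By Theorem 4.1, it also gives $\tau=\Omega(\log d)$, which completes part 1.

**Part 3.** Let $m_-(z)$ and $m_+(z)$ be the means of $z$ over the lower and upper halves of the grid in the first coordinate. The model $f=\max(m_-,m_+)$ is $1$-Lipschitz in $\ell_\infty$.

The vector $v_i=i_1/n$ lies in $V_q$, and $\langle\nabla m_+-\nabla m_-,v\rangle=1/2$. So $\langle\phi_f(x),v\rangle$ equals a constant plus
$$\tfrac12\Pr[m_+(x+Z)>m_-(x+Z)].$$
The variable $m_+(Z)-m_-(Z)$ is centered, with standard deviation $2\sigma/\sqrt d$.

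Let $x$ equal $2\sigma/\sqrt d$ on the upper half and $-2\sigma/\sqrt d$ on the lower half. By Chebyshev's inequality, the probability above is at least $3/4$ at $x$ and at most $1/4$ at $-x$. The explanation thus changes by at least $1/4$ over an $\ell_\infty$ distance of $4\sigma/\sqrt d$. Hence $K\ge\sqrt d/(16\sigma)$. ∎
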